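# A SECOND ORDER STEIN EFFECT IN THE GAUSSIAN PARTIALLY LINEAR REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

Linton (1993) found that the best bandwidth leaves a relative correction of order $n^{-2\mu}$, $2\mu=(4q-P)/(4q+P)$, in the mean squared error of Robinson's estimator. We determine how far this order can be improved when the error is averaged over $D$ coefficients. Suppose that the errors are normal and homoskedastic, the $P$-dimensional design is well spread, the regression functions lie in a Hölder ball of order $q>P/2$, and $D$ is at most a small multiple of $n$. Then the minimax correction over all estimators has exact order
$$D/n+D^{-P/(4q+P)}\,n^{-2\mu}.$$
It is attained by partialling out principal components of the regressors at each scale. No such gain is possible for a single coefficient named in advance. For $D=o(n^{1-2\mu})$, none is possible with bounded linear smoothers either, even if an oracle picks one for each coefficient from a list of polynomial length. When $D\ge\log n$, the optimal order is attained knowing only an upper bound on $q$.

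KEYWORDS: Partially linear regression, second order efficiency, minimax lower bound, principal components, bandwidth choice.

## 1. INTRODUCTION

Consider the model
$$y_i=\beta^Tx_i+\theta(Z_i)+\epsilon_i,\qquad x_i=G(Z_i)+\eta_i,\qquad i=1,\dots,n,\tag{1}$$
where $\beta\in\mathbb R^D$, the $Z_i\in[0,1]^P$ are fixed, and $\theta$ and $G=(g_1,\dots,g_D)^T$ are unknown functions of smoothness $q$. Robinson (1988) estimated $\beta$ by smoothing $y$ and $x$ on $Z$ and regressing one set of residuals on the other.

Linton (1993) expanded a local polynomial version of this estimator. At the best bandwidth, the approximate mean squared error of a standardised contrast exceeds one by a multiple of $n^{-2\mu}$, where $2\mu=(4q-P)/(4q+P)$. His optimality theory compares estimators within this family only, and it treats one contrast at a time. We ask what can be gained by lifting both restrictions.

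The answer depends on $D$. We take normal homoskedastic errors, a well spread design and a Hölder ball with $q>P/2$, and we average the exact standardised mean squared error over the coefficients. For $D$ up to a small multiple of $n$, the minimax correction has order
$$\rho_n(D)=\frac Dn+D^{-P/(4q+P)}\,n^{-2\mu}.\tag{2}$$
The first term is the usual cost of $D$ random regressors. The second is the cost of smoothing, and it *falls* as regressors are added, although each one brings a new unknown function. The sum is smallest at $D\asymp n^{P/(2q+P)}$, where it has order $n^{-2q/(2q+P)}$. For $q=P=2$, Linton's $n^{-3/5}$ becomes $n^{-2/3}$.

The gain is collective, as in Stein (1956). For one coefficient named in advance, no estimator has a worst case correction of smaller order than $n^{-2\mu}$. Nor does the gain come from averaging alone. For $D=o(n^{1-2\mu})$ we construct a single parameter point at which every coefficient has a correction of order at least $n^{-2\mu}$, for every bounded linear smoother in a given list of polynomial length. Unlike Stein's, our estimator is translation equivariant.

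Second order minimax theory for partially linear models is due to Golubev and Härdle (2000, 2002). They obtained exact constants, at relative order $n^{-2q/(2q+1)}$, for scalar $Z$ and linear regressors unrelated to $Z$. In that setting the product bias behind Linton's rate is absent. Dalalyan, Golubev and Tsybakov (2006) developed the corresponding theory for a shift parameter.

Linton's exponent also occurs for other scalar targets. See Hall and Marron (1990), who showed it to be optimal for a residual variance, and Newey and Robins (2018). The case $D=1$ of (2) is the counterpart of Hall and Marron's result. Recent lower bounds for model (1), such as Hu and Simchi-Levi (2026), concern the first order rate for one coefficient. Our contribution is the dependence on $D$, which we have not found elsewhere.

Adjusting for principal components is a familiar remedy for hidden confounding. Ćevid, Bühlmann and Meinshausen (2020) analyse it in sparse regression with strong factors. We assume no factor structure or sparsity. The components that matter here are weak, of the order of the detection threshold of Baik, Ben Arous and Péché (2005).

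Section 2 defines the estimator and Section 3 lists the assumptions. Section 4 bounds the risk. Section 5 gives the lower bounds and a data-driven version of the estimator, and Section 6 concludes. All proofs are in the Appendix.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and identify a function with its vector of values on the design. Put
$$s=q/P,\qquad k_n(u)=(n^2/u)^{1/(4s+1)},$$
so that $\rho_n(u)=\{u+k_n(u)\}/n$. Positive constants $c,c_0,c_1,C,\dots$, and the meaning of "$n$ large", depend only on the fixed quantities $P,q,\bar q,L,\underline f,\varsigma,K,B$ introduced below. They never depend on $D$.

## 2. ESTIMATION

Fix an integer $\bar q\ge q$. Let $\mathcal S_l\subset\mathbb R^n$ consist of the functions that are polynomials of degree less than $\bar q$ on each dyadic cube of side $2^{-l}$. These spaces are nested. Choose an orthonormal basis $\varphi_1,\dots,\varphi_n$ of $\mathbb R^n$ in which each $\mathcal S_l$ is spanned by an initial segment.

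Given a positive integer $m_0$, let $m_j=2^jm_0$, and let $J$ be the largest index with $m_J\le n/2$. For $0\le j<J$, *band* $j$ consists of the $m_j$ basis vectors with $m_j<i\le 2m_j$. Band $J$ consists of the last $N=n-m_J$ basis vectors.

Express the data in this basis, and let $X_j$ and $Y_j$ be the rows belonging to band $j$. Then (1) becomes
$$Y_j=X_j\beta+\theta_j+e_j,\qquad X_j=G_j+V_j,$$
where $e_j$ and $V_j$ are the transformed errors. Let $RSS_j$ be the residual sum of squares from regressing $Y_j$ on $X_j$. The last band supplies the reference values
$$\widehat\Sigma=X_J^TX_J/N,\qquad \widehat\sigma^2=RSS_J/N.$$

Given a constant $K$ and a number $\bar D\ge D$, set
$$d_j=\bar D+j,\qquad \tau_j=K\sqrt{m_jd_j}.$$
For each $j<J$, define a projection $\Pi_j$ as follows.

1. If $RSS_j>\widehat\sigma^2(m_j+2\tau_j)$, *discard* the band: put $\Pi_j=0$.
2. Otherwise *keep* it. Let $\Pi_j$ project orthogonally off those left singular vectors of $X_j\widehat\Sigma^{-1/2}$ whose squared singular values exceed $m_j+2\tau_j$.

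With $\Pi_J=I$, the estimator is
$$\widetilde\beta=H^{-1}\sum_{j=0}^JX_j^T\Pi_jY_j,\qquad H=\sum_{j=0}^JX_j^T\Pi_jX_j.\tag{3}$$
We put $\widetilde\beta=0$ if $\widehat\Sigma$ is singular. This is a series estimator, as in Donald and Newey (1994). Its controls are the first $m_0$ basis vectors, the discarded bands and the selected principal components.

We use two tunings:
$$\bar D=D,\qquad m_0=\lceil16K^2\{D+k_n(D)\}\rceil;\tag{4a}$$
$$\bar D=D+\log n,\qquad m_0=\lceil16K^2\bar D\rceil.\tag{4b}$$
The second does not involve $q$. Under either one $\tau_j\le m_j/4$, because $d_j\le2^j\bar D$.

## 3. ASSUMPTIONS

**A1.** *For some $\underline f>0$, every axis-parallel cube in $[0,1]^P$ of volume $v\ge n^{-2/3}$ contains at least $\underline f\,nv$ design points.*

For large $n$ this holds on regular grids. It also holds eventually, with probability one, for a sample from a density bounded away from zero. Only the lower bounds use it.

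**A2.** *The errors $\epsilon_i\sim N(0,\sigma^2)$ and $\eta_i\sim N(0,\Sigma)$ are all independent. The variances are unknown, with $\sigma^2\ge1$ and $\Sigma\succeq I$.*

Any other fixed positive lower bound on the variances reduces to this one by rescaling. For the upper bounds we also consider a weaker condition, which allows discrete $\eta_i$.

**A2′.** *As A2, except that $\eta_i$ need only have mean zero and covariance $\Sigma$, with $E\exp(a^T\eta_i)\le\exp(\varsigma^2a^T\Sigma a/2)$ for all $a$.*

**A3.** *The functions $\theta,g_1,\dots,g_D$ belong to $\mathcal H(q,L)$, where $q>P/2$.*

Here $\mathcal H(q,L)$ is the Hölder ball on $[0,1]^P$. Its members have all derivatives of order less than $q$ bounded by $L$. Their derivatives of order $\lceil q\rceil-1$ are Hölder continuous with exponent $q-\lceil q\rceil+1$ and constant $L$. At the optimal bandwidth, Linton's bandwidth assumption requires $4q>3P$, so A3 covers all of his pairs $(q,P)$.

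Our criterion is
$$\mathcal R(\widehat\beta)=\frac{n}{D\sigma^2}\,E\big[(\widehat\beta-\beta)^T\Sigma(\widehat\beta-\beta)\big].$$
This is the second moment of Linton's standardised statistic, averaged over the $D$ contrasts given by the columns of $\Sigma^{1/2}$. First order efficiency corresponds to $\mathcal R\to1$. Suprema are over all $\beta\in\mathbb R^D$ and all nuisance parameters allowed by the assumptions.

## 4. SECOND ORDER RISK

**THEOREM 1.** *Assume A2 and A3, with an arbitrary design. Use tuning (4a) with $K\ge K_0$, where $K_0$ is an absolute constant. For $n$ large and $1\le D\le c_0n$,*
$$\sup\mathcal R(\widetilde\beta)\le1+C\rho_n(D).$$
*Under A2′, with $K_0$ depending on $\varsigma$, the same bound holds when the expectation is restricted to an event of probability at least $1-Ce^{-cn}$ determined by the regressors.*

REMARK: Some restriction is needed under A2′, since discrete regressors can be exactly collinear with positive probability.

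The following rough calculation explains the rate. Measure total squared error in units of $n^{-2}$. In a band of dimension $m$, each function has squared norm at most about $a=nm^{-2s}$. Partialling out the whole band costs $Dm$ in variance. Leaving it in costs $|G_j^T\theta_j|^2$ in squared bias, which can be as large as $Da^2$. The two balance at $m=k_n(1)$, which corresponds to Linton's bandwidth.

However, the bias is that large only if $G_j$ has a large singular value. Squared singular values above $\sqrt{mD}$ are visible in the spectrum of $X_j$, and there are at most $Da/\sqrt{mD}$ of them. Removing one costs $m$, not $Dm$. After they are removed, the added variance and the remaining squared bias are both at most about $a\sqrt{mD}$. This balances $Dm$ at $m=k_n(D)$.

## 5. SECOND ORDER OPTIMALITY AND THE CHOICE OF SMOOTHING

### 5.1. A Bound for All Estimators

**THEOREM 2.** *Assume A1, A2 and A3, with $\sigma^2=1$ and $\Sigma=I$ known. Let $n$ be large and $1\le D\le n/2$. For every set $\mathcal I$ of $D_0\ge1$ coefficients and every estimator $\widehat\beta$,*
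$$\sup\ \frac n{D_0}\sum_{d\in\mathcal I}E(\widehat\beta_d-\beta_d)^2\ \ge\ 1+c\Big\{\frac Dn+D_0^{-P/(4q+P)}n^{-2\mu}\Big\}.$$

Taking $D_0=1$ shows that Linton's order cannot be improved for a single coefficient, whatever the number of other regressors. Taking $D_0=D$ matches Theorem 1.

**COROLLARY.** *Under A1, A2 and A3, for $n$ large and $1\le D\le c_0n$,*
$$c\rho_n(D)\ \le\ \inf_{\widehat\beta}\sup\mathcal R(\widehat\beta)-1\ \le\ C\rho_n(D).$$

REMARK: For $D_0=D$, the proof uses only functions $g_d=v_d\theta$ with $|v_d|\le D^{-1/2}$. The order therefore stays the same if $G$ is known to have one factor and the radius of its ball is divided by $\sqrt D$.

### 5.2. Linear Smoothers

Let $X$ and $y$ be the original data arrays. For a non-random $n\times n$ smoothing matrix $W$, let $\widehat\beta(W)$ be the least squares coefficient of $(I-W)y$ on $(I-W)X$. Fix $B\ge1$. Let $\mathcal W$ be any list of at most $n^B$ such matrices, each satisfying
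$$\|W\|\le B,\qquad\operatorname{tr}W\le n/2.\tag{5}$$

Condition (5) holds for leave-one-out weights such as Linton's, which have $O(nh^P)$ nonzero entries of size $O(n^{-1}h^{-P})$ in each row and column. It also holds for series and smoothing spline fits with at most $n/2$ degrees of freedom. The list may combine fine grids of bandwidths with many kernels and polynomial orders.

**THEOREM 3.** *Assume A1 and A2, with $\sigma^2=1$, $\Sigma=I$ and $q>P/2$. Let $n$ be large and $1\le D\le cn^{1-2\mu}$. There is an infinitely differentiable $\theta\in\mathcal H(q,L)$ such that, when $g_1=\dots=g_D=\theta$,*
$$nE\{\widehat\beta_d(W)-\beta_d\}^2\ge1+cn^{-2\mu}$$
*for every $\beta$, every coefficient $d$ and every $W\in\mathcal W$.*

Consider an oracle who knows the true functions and assigns to each coefficient the smoother in $\mathcal W$ with the smallest risk. For $D\le n^{P/(2q+P)}$, the oracle's worst case correction exceeds that of $\widetilde\beta$ by a factor of at least $cD^{P/(4q+P)}$. This factor exceeds any given constant for a large enough *fixed* $D$. It is a power of $n$ when $D$ is.

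### 5.3. Unknown Smoothness

Linton's plug-in bandwidth is justified by assuming derivatives beyond the $q$th. With enough regressors, the optimal order is attained without extra derivatives.

**THEOREM 4.** *Assume A2 and A3, with $q\le\bar q$ and an arbitrary design. Use tuning (4b) with $K\ge K_0$, so that $\widetilde\beta$ does not depend on $q$, $L$, $\sigma^2$ or $\Sigma$. For $n$ large and $1\le D\le c_0n$,*
$$\sup\mathcal R(\widetilde\beta)\le1+C\Big(1+\frac{\log n}D\Big)\rho_n(D+\log n).$$
*In particular, $\sup\mathcal R(\widetilde\beta)\le1+C\rho_n(D)$ when $D\ge\log n$. The extension to A2′ is as in Theorem 1.*

For bounded $D$, the extra factor is $(\log n)^{4q/(4q+P)}$. The same factor appears in the adaptive estimation of quadratic functionals; see Efromovich and Low (1996). We do not examine whether it is necessary here.

## 6. CONCLUSIONS

In the Gaussian model with $q>P/2$, Linton's order $n^{-2\mu}$ cannot be improved in the worst case for one coefficient. For the average over $D$ coefficients it can be reduced by a factor of exact order $D^{P/(4q+P)}$, until the parametric cost $D/n$ takes over. The improvement comes from using the regressors jointly to decide what to partial out.

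These results concern orders of magnitude and worst cases. The least favourable functions change with $n$, and the constants have not been optimised. When $q/P$ is large, the gain grows slowly with $D$. Homoskedasticity is used to compare the bands, and normality of $\epsilon$ is used to separate selection from estimation.

## APPENDIX

Part A contains four lemmas and Part B proves the theorems. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) in the following form. Let $z$ have independent, centred, sub-Gaussian coordinates, and let $M$ be non-random. Then for $t\ge0$,
$$\Pr\big\{|z^TMz-Ez^TMz|>C(\|M\|_F\sqrt t+\|M\|t)\big\}\le2e^{-t},\tag{6}$$
where $C$ depends only on the sub-Gaussian constant.

### A. PRELIMINARY LEMMAS

**LEMMA 1.** *(a) If $f\in\mathcal H(q,L)$ and $m\ge1$, then $\sum_{i>m}(\varphi_i^Tf)^2\le Cnm^{-2s}$.*

*(b) Assume A1 and $s>1/2$. Let $n$ be large and let $k\le k_n(1)$ be a positive integer. There are orthonormal $f_1,\dots,f_k\in\mathbb R^n$ such that $\sum_i\alpha_if_i$ is the restriction of an infinitely differentiable member of $\mathcal H(q,L)$ whenever $\max_i\alpha_i^2\le c_1nk^{-2s-1}$.*

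PROOF. (a) By Taylor's theorem, $f$ is uniformly within $C2^{-lq}$ of an element of $\mathcal S_l$. Also $\dim\mathcal S_l\le C'2^{lP}$. Take the largest $l$ with $C'2^{lP}\le m$. If there is none, use the bound $\sup_z|f(z)|\le L$.

(b) Divide $[0,1]^P$ into cubes of side $1/b$, where $b=\lceil k^{1/P}\rceil$, and select $k$ of them. In each, place a rescaled copy $\chi_i$ of a fixed smooth bump, supported in the interior and equal to one on the central cube of half the side. Then $\sum_i\gamma_i\chi_i\in\mathcal H(q,L)$ whenever $\max_i|\gamma_i|\le ck^{-s}$.

The central cubes have volume at least $4^{-P}/k$. This exceeds $n^{-2/3}$, because $k_n(1)=o(n^{2/3})$. Hence A1 gives $|\chi_i|^2\ge cn/k$. Take $f_i=\chi_i/|\chi_i|$. ∎

Let $V$ be the matrix with rows $\eta_i^T$, and put $\psi(m,t)=\sqrt{m(D+t)}+D+t$.

**LEMMA 2.** *Assume A2′ with $\Sigma=I$. Let $M$ be non-random, with $0\preceq M\preceq I$ and $\operatorname{tr}M\le m$. With probability at least $1-2e^{-t}$,*
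$$\|V^TMV-(\operatorname{tr}M)I\|\le C\psi(m,t).$$
*The left side has second moment at most $C(mD+D^2)$. The constants depend only on $\varsigma$.*

PROOF. The unit sphere has a $1/4$-net with at most $9^D$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. For each net point $a$, apply (6) to $z=Va$ with $t+D\log9$ in place of $t$, noting that $\|M\|_F^2\le m$. A union bound gives the first claim. Integrating over $t$ gives the second. ∎

The next lemma is deterministic and requires no gap in the spectrum.

**LEMMA 3.** *Let $X$ be $m\times D$, let $U$ be an orthogonal projection with $U\theta=\theta$, and let $0<\tau\le m/4$. Put*
$$A=UX,\qquad F=(I-U)X,\qquad\zeta=\|F^TF-mI\|.$$
*Let $\Pi$ project off the left singular vectors of $X$ whose squared singular values exceed $m+2\tau$. Let $r$ be the residual from regressing $\theta$ on $X$. Then:*

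*(a) $|X^T\Pi\theta|^2\le(2\tau+\zeta)|\theta|^2$.*

*(b) If $\zeta\le\tau$, then $|X^T\Pi\theta|^2\le12\tau|r|^2$.*

*(c) If $\zeta\le\tau$ and $\|A-\Gamma\|^2\le\tau/4$ for a matrix $\Gamma$, then $\operatorname{tr}X^T(I-\Pi)X\le6(m/\tau)\|\Gamma\|_F^2$.*

PROOF. Let $Q$ be the spectral projection of $X^TX$ for the interval $[0,m+2\tau]$. Then $\Pi X=XQ$. Since $X^TX=A^TA+F^TF$, we have $\|AQ\|^2\le2\tau+\zeta$. Also $X^T\Pi\theta=QX^T\theta=QA^T\theta$, which proves (a).

For (b), write $\theta=Xb+r$. Applying $I-U$ gives $Fb=-(I-U)r$, so
$$|b|^2\le|r|^2/(m-\tau)\le|r|^2/(3\tau).$$
Next, $0=X^Tr=A^Tr-F^TFb$, and hence $mb=A^Tr-(F^TF-mI)b$. Applying $Q$,
$$m|Qb|\le\sqrt{3\tau}\,|r|+\tau|b|\le4\sqrt{\tau/3}\,|r|.$$
Finally, $QX^T\theta=X^TXQb$ has norm at most $(m+2\tau)|Qb|\le\tfrac32m|Qb|$. This proves (b).

For (c), let $\sigma_i(\cdot)$ denote ordered singular values, and suppose that $\sigma_i^2(X)>m+2\tau$. Weyl's inequalities give $\sigma_i^2(A)>\tau$, and then $\sigma_i(\Gamma)\ge\sigma_i(A)-\sqrt\tau/2\ge\sigma_i(A)/2$. Therefore
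$$\sigma_i^2(X)\le\sigma_i^2(A)+m+\tau\le(2+m/\tau)\sigma_i^2(A)\le6(m/\tau)\sigma_i^2(\Gamma).$$
Sum over these $i$. ∎

We now normalise the model for the upper bounds. The projections $\Pi_j$ are unchanged by rescaling $y$ and by nonsingular linear transformations of $x$, and so is $\mathcal R(\widetilde\beta)$. We may therefore take $\sigma^2=1$ and $\Sigma=I$. This transformation does not increase $|\theta_j|$ or $\|G_j\|_F$. By Lemma 1(a),
$$|\theta_j|^2\le Ca_j,\qquad\|G_j\|_F^2\le CDa_j,\qquad a_j=nm_j^{-2s},\qquad0\le j\le J.\tag{7}$$
These bounds are all that we use from A3. Since $m_J>n/4$ and $s>1/2$, for large $n$ we have
$$|\theta_J|\le1,\qquad\|G_J\|_F^2\le D.\tag{8}$$

Let $U_j$ project onto the span of $\theta_j$ and the columns of $G_j$. It is non-random and has rank at most $D+1$. Let $M_j$ project off the columns of $X_j$. Define
$$F_j=(I-U_j)V_j,\qquad r_j=M_j\theta_j,\qquad\Omega=\{\|\widehat\Sigma-I\|\le1/2\},$$
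and, on $\Omega$,
$$\zeta_j=\|\widehat\Sigma^{-1/2}F_j^TF_j\widehat\Sigma^{-1/2}-m_jI\|.$$

**LEMMA 4.** *Assume A2′ and A3, normalised as above, and use either tuning. There is $K_0\ge1$, depending only on $\varsigma$, such that the following hold for $K\ge K_0$, $n$ large and $D\le c_0n$. First, $\Pr(\Omega^c)\le Ce^{-cn}$. Second, for each $j<J$, $E[\zeta_j^2;\Omega]\le C\tau_j^2$, and there is an event $\Omega_j\subset\Omega$ with $\Pr(\Omega\setminus\Omega_j)\le Ce^{-8d_j}$ on which:*

*(i) $\zeta_j\le\tau_j$ and $\|U_jV_j\widehat\Sigma^{-1/2}\|^2\le\tau_j/4$;*

*(ii) if band $j$ is discarded, then $|\theta_j|^2\ge\tau_j/3$;*

*(iii) if band $j$ is kept, then $|r_j|^2\le7\tau_j$.*

PROOF. The constants in this proof depend only on $\varsigma$. Let $n_j$ be the size of band $j$, for $j\le J$. With probability at least $1-Ce^{-t}$,
$$\|F_j^TF_j-n_jI\|\le C\psi(n_j,t),\qquad\|U_jV_j\|^2\le C(D+t),$$
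$$\big|RSS_j-n_j-|r_j|^2\big|\le|r_j|^2/2+C\psi(n_j,t).$$
The first two bounds follow from Lemma 2. For the third, condition on the regressors and write
$$RSS_j=|r_j|^2+2r_j^Te_j+|M_je_j|^2.$$
The last term is chi-squared with between $n_j-D$ and $n_j$ degrees of freedom, so (6) applies. Outside an event of probability $2e^{-t}$, the middle term has absolute value at most $2|r_j|\sqrt{2t}\le|r_j|^2/2+4t$.

For the last band,
$$X_J^TX_J=F_J^TF_J+(G_J+U_JV_J)^T(G_J+U_JV_J).$$
Together with (8), the three bounds therefore give
$$N\big(\|\widehat\Sigma-I\|+|\widehat\sigma^2-1|\big)\le C\psi(N,t).\tag{9}$$
Taking $t=cn$, with $c$ and $c_0$ small, bounds $\Pr(\Omega^c)$.

Now let $j<J$. We have $(m_j/N)\psi(N,t)\le\psi(m_j,t)$. On $\Omega$,
$$\zeta_j\le2\|F_j^TF_j-m_jI\|+2m_j\|\widehat\Sigma-I\|.$$
Thus $\zeta_j1_\Omega\le C\psi(m_j,t)$ with probability at least $1-Ce^{-t}$. Integration gives the moment bound.

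Finally, take $t=8d_j$, for which $\psi(m_j,t)\le12\tau_j/K$. Let $\Omega_j$ be the part of $\Omega$ on which the bounds for bands $j$ and $J$ hold. If $K_0$ is large, then on $\Omega_j$ we have (i), together with $|\widehat\sigma^2-1|\le\tau_j/m_j\le1/4$ and
$$\tfrac12|r_j|^2-\tau_j\le RSS_j-m_j\widehat\sigma^2\le\tfrac32|r_j|^2+\tau_j.$$
The band is discarded exactly when the middle expression exceeds $2\tau_j\widehat\sigma^2$, which lies between $\tfrac32\tau_j$ and $\tfrac52\tau_j$. Since $|r_j|\le|\theta_j|$, claims (ii) and (iii) follow. ∎

### B. PROOFS OF THE THEOREMS

**PROOF OF THEOREMS 1 AND 4.** Work in the normalised model, and put $k=\bar D+k_n(\bar D)=n\rho_n(\bar D)$. We show that
$$E[|\widetilde\beta-\beta|^2;\Omega]\le\frac Dn+C\,\frac{\bar Dk}{n^2}.\tag{10}$$
Multiplying by $n/D$ gives both theorems under A2′. Step 5 removes the restriction to $\Omega$ under A2.

*Step 1: scales.* Let $j_0$ be the first index with $m_{j_0}\ge k$. For $c_0$ small and $n$ large, $j_0\le J$. Under (4a), $j_0=0$. Under (4b), $\log n\le d_j\le C\bar D$ for every $j\le J$. In both cases $m_{j_0}\le Ck$ and $d_{j_0}\le C\bar D$.

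Put $\tau=(k\bar D)^{1/2}$. Since $k\ge k_n(\bar D)$, we have $nk^{-2s}\le\tau\le k$. Hence for $j=j_0+i$ with $i\ge0$,
$$m_j\le C2^ik,\qquad a_j\le2^{-2si}\tau,\qquad2^{i/2}\tau\le\tau_j\le C2^{i/2}(1+i)^{1/2}\tau.\tag{11}$$
Indices $j=j_0-i$ with $i>0$ occur only under (4b), and for them $\tau_j\le C2^{-i/2}\tau$.

*Step 2: the conditional risk.* Let $\mathcal F$ be generated by the regressors and $M_0e_0,\dots,M_Je_J$. Each $\Pi_j$ is $\mathcal F$-measurable, and the columns of $\Pi_jX_j$ lie in the column space of $X_j$. Given $\mathcal F$, the vectors $(I-M_j)e_j$ are independent $N(0,I-M_j)$. Thus $\sum_jX_j^T\Pi_je_j$ is conditionally $N(0,H)$, and
$$E[|\widetilde\beta-\beta|^2\mid\mathcal F]=\operatorname{tr}H^{-1}+\Big|H^{-1}\sum_jb_j\Big|^2,\qquad b_j=X_j^T\Pi_j\theta_j.\tag{12}$$
On $\Omega$ we have $H\succeq N\widehat\Sigma\succeq(n/4)I$.

Below we apply Lemma 3 to $X_j\widehat\Sigma^{-1/2}$ in kept bands, with $U=U_j$ and $\Gamma=G_j\widehat\Sigma^{-1/2}$. On $\Omega$, the factor $\widehat\Sigma^{-1/2}$ changes the relevant squared norms by at most a factor of two. In discarded bands $b_j=0$.

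*Step 3: bias.* Lemmas 3(a) and 4 give
$$E[|b_j|^2;\Omega]\le C\tau_ja_j\qquad(j<J).$$
The same bound holds for $j=J$, because $E|b_J|^2=|G_J^T\theta_J|^2+D|\theta_J|^2\le CDa_J$ by (7) and (8).

For $j<j_0$ we use a different bound. On $\Omega_j$, Lemmas 3(b) and 4(iii) give $|b_j|^2\le C\tau_j^2$. By Lemma 3(a) and Cauchy–Schwarz, the event $\Omega\setminus\Omega_j$ contributes at most $C\tau_jne^{-4d_j}$. This is at most $C\tau_j^2$, since $d_j\ge\log n$ in this case.

Minkowski's inequality and Step 1 now yield
$$E\Big[\Big|\sum_jb_j\Big|^2;\Omega\Big]^{1/2}\le C\tau\sum_{i\ge1}2^{-i/2}+C\tau\sum_{i\ge0}2^{(1/4-s)i}(1+i)^{1/4}\le C\tau.$$
The second term of (12) therefore contributes at most $C\bar Dk/n^2$.

*Step 4: variance.* Let
$$S=\sum_{j\ge j_0}X_j^TX_j,\qquad\Delta=\sum_{j_0\le j<J}\Delta_j,\qquad\Delta_j=X_j^T(I-\Pi_j)X_j.$$
On $\Omega$ we have $H\succeq S-\Delta\succeq(n/4)I$. The identity $(S-\Delta)^{-1}-S^{-1}=(S-\Delta)^{-1}\Delta S^{-1}$ gives
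$$\operatorname{tr}H^{-1}\le\operatorname{tr}S^{-1}+16n^{-2}\operatorname{tr}\Delta.\tag{13}$$

We claim that $\operatorname{tr}\Delta_j\le CDm_ja_j/\tau_j$ on $\Omega_j$. For a kept band this follows from Lemma 3(c) and (7). For a discarded band, Lemma 4(i) gives $\|X_j\|_F^2\le CD(m_j+a_j)$. The claim then follows because $\tau_j\le m_j$ and, by Lemma 4(ii), $\tau_j\le Ca_j$.

For $j\ge j_0$ we have $a_j\le m_j$, so Lemma 2 gives $E\|X_j\|_F^4\le CD^2m_j^2$. The event $\Omega\setminus\Omega_j$ thus contributes at most $CDm_je^{-4d_j}$. By (11),
$$E[\operatorname{tr}\Delta;\Omega]\le CDk\sum_{i\ge0}\big\{2^{(1/2-2s)i}+2^ie^{-4i}\big\}\le CDk.\tag{14}$$

It remains to bound $\operatorname{tr}S^{-1}$. Let $\Pi$ project onto the vectors orthogonal to $\varphi_1,\dots,\varphi_{m_{j_0}}$ and to $g_1,\dots,g_D$. Its rank is at least $n-Ck$, and $S\succeq S_0=V^T\Pi V$. On $\Omega$, the ordered eigenvalues satisfy $\lambda_i(S)\ge\max\{\lambda_i(S_0),n/4\}$. For all real $u$,
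$$1/\max(u,1/4)\le1-(u-1)+4(u-1)^2.$$
Apply this with $u=\lambda_i(S_0)/n$. Since $ES_0=(\operatorname{tr}\Pi)I$, Lemma 2 gives
$$E[\operatorname{tr}S^{-1};\Omega]\le\frac Dn\Big\{1+\frac{Ck}n+4E\|S_0/n-I\|^2\Big\}\le\frac Dn\Big(1+\frac{Ck}n\Big).$$
Together with (12)–(14) and Step 3, this proves (10).

*Step 5: the exceptional event.* The right side of (12) is always at most
$$\|H^{-1}\|\,(D+|\theta|^2)\le Cn\operatorname{tr}(X_J^TX_J)^{-1}.$$
Under A2, fix a column of $X_J$ and condition on the others. The corresponding diagonal element of $(X_J^TX_J)^{-1}$ is the reciprocal of a noncentral chi-squared variable with $N-D+1\ge5$ degrees of freedom. Its second moment is therefore at most one. By Cauchy–Schwarz, $\Omega^c$ contributes at most $Cn^2e^{-cn}$, which is absorbed in (10). ∎

**PROOF OF THEOREM 2.** First take $\theta=0$, $G=0$ and a $N(0,tI)$ prior for $\beta$. The Bayes risk for $\beta_d$ is $E[(X^TX+t^{-1}I)^{-1}]_{dd}$. As $t\to\infty$, this increases to $1/(n-D-1)$. The supremum in the theorem is thus at least $1+D/n$, which suffices if $k_n(D_0)<D_0$.

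Otherwise let $k=\lfloor k_n(D_0)\rfloor\ge D_0$. It is enough to prove the lower bound $1+ck/n$. We combine a random-sign prior, as in Robins et al. (2009), with the van Trees argument; see Gill and Levit (1995).

*Step 1: the prior.* Put $c_2=\min(c_1,1/20)$ and $\alpha^2=c_2(D_0/k)^{1/2}$. Then $\alpha^2\le1/20$ and $\alpha^2\le c_1nk^{-2s-1}$. With $f_i$ from Lemma 1(b) and independent uniform signs $\xi_i$, set
$$\theta=\alpha\sum_{i=1}^k\xi_if_i,\qquad g_d=v_d\theta.$$

The density $a^{-1}\cos^2\{\pi t/(2a)\}$ on $[-a,a]$ has Fisher information $\pi^2/a^2$. Give each $\beta_d$ this density with $a=1$. Give each $v_d$, $d\in\mathcal I$, this density with $a=D_0^{-1/2}$, and set the other $v_d$ to zero. All these variables are independent. We have $|v|\le1$, and A3 holds throughout the support.

*Step 2: the likelihood.* Express the data in an orthonormal basis beginning with $f_1,\dots,f_k$, and integrate out the signs. Given $(\beta,v)$, the rows are independent. In each of the first $k$ rows, with $u=y-\beta^Tx$,
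$$x=\alpha\xi v+\eta,\qquad u=\alpha\xi+\epsilon.$$
Up to a constant factor, the density of such a row is
$$\exp\big\{-\tfrac12\big(|x|^2+u^2+\alpha^2|v|^2\big)\big\}\cosh w,\qquad w=\alpha(v^Tx+u).$$
Fix $d\in\mathcal I$. The scores for $\beta_d$ and $v_d$ are
$$\ell_\beta=x_d(u-\alpha\tanh w)=E[x_d\epsilon\mid x,u],\qquad\ell_v=\alpha x_d\tanh w-\alpha^2v_d.$$

Given $\xi$, both $x_d$ and $w$ are normal, with second moments at most $1+\alpha^2$ and $2\alpha^2(1+2\alpha^2)$ respectively. Any normal variable has fourth moment at most three times its squared second moment. By Cauchy–Schwarz,
$$E[x_d^2w^2]\le6\alpha^2(1+\alpha^2)(1+2\alpha^2)\le7\alpha^2.$$
It follows that
$$E\ell_\beta^2\le1+\alpha^2v_d^2\le1+k^{-1/2},\qquad E\ell_v^2=\operatorname{Var}(\alpha x_d\tanh w)\le7\alpha^4.$$
Gaussian integration by parts in $\epsilon$ gives
$$E\ell_\beta\ell_v=E[x_d\epsilon\,\ell_v]=\alpha^2E[x_d^2(1-\tanh^2w)]\ge\alpha^2(1-7\alpha^2)\ge\alpha^2/2.$$

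*Step 3: the information bound.* For $\kappa>0$, consider the directional derivative
$$\partial=\frac\partial{\partial\beta_d}-\frac\kappa{\alpha^2}\frac\partial{\partial v_d}.$$
Let $p$ be the joint density of the data and the parameters $\beta$ and $(v_l)_{l\in\mathcal I}$. The prior vanishes on the boundary of its support, so integration by parts gives $E[(\widehat\beta_d-\beta_d)\,\partial\log p]=1$. The Bayes risk for $\beta_d$ is therefore at least $1/E(\partial\log p)^2$.

The contributions to $\partial\log p$ from the rows and from the prior are uncorrelated. Their second moments are as follows.

- Each of the first $k$ rows contributes at most $1+k^{-1/2}-\kappa+7\kappa^2$.
- Each remaining row contributes one.
- The prior contributes $\pi^2+\kappa^2\pi^2D_0/\alpha^4=\pi^2+\kappa^2\pi^2k/c_2^2$.

Choose $\kappa=\tfrac12(7+\pi^2/c_2^2)^{-1}$. Since $k\to\infty$ uniformly in $D_0\le n$, for large $n$ we obtain
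$$E(\partial\log p)^2\le n+\sqrt k+\pi^2-\kappa k/2\le n-\kappa k/4.$$
Each $d\in\mathcal I$ thus has Bayes risk at least $n^{-1}\{1+\kappa k/(4n)\}$, under the same prior. Averaging over $\mathcal I$ completes the proof. ∎

**PROOF OF THEOREM 3.** By (5), $\|I-W\|_F^2\ge\{\operatorname{tr}(I-W)\}^2/n\ge n/4$. Let $M$ be the multiple of $(I-W)^T(I-W)$ with trace $n$. Then
$$\widehat\beta(W)=(X^TMX)^{-1}X^TMy,\qquad0\preceq M\preceq\Lambda I,\qquad\Lambda=4(1+B)^2.$$
Let $k=\lfloor k_n(1)\rfloor=\lfloor n^{1-2\mu}\rfloor$. By taking $c$ small in the theorem, we may assume that $D\le k/(64\Lambda^2)$. The inverse exists almost surely, because $M$ has rank at least $n/\Lambda$. All limits below are uniform in $M$, $d$ and $D$.

*Step 1: choice of $\theta$.* With $f_i$ from Lemma 1(b), take
$$\theta=\alpha\sum_{i=1}^k\xi_if_i,\qquad\alpha^2=c_1k^{-1/2},\qquad a=|\theta|^2=c_1\sqrt k.$$
Call $M$ *near* if $\|M-I\|_F^2\le k/16$. For a near $M$ and uniform random signs,
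$$E\,\theta^TM\theta\ge\alpha^2\big(k-\sqrt k\,\|M-I\|_F\big)\ge3a/4.$$
Applying (6) to the matrix with entries $f_i^T(M-I)f_l$ gives $\Pr(\theta^TM\theta<a/2)\le2e^{-ck}$. Since $n^Be^{-ck}\to0$, we can fix the signs so that $\theta^TM\theta\ge a/2$ for every near $M$ arising from $\mathcal W$.

*Step 2: reduction.* Fix $d$ and $M$. Write the $d$th column of $X$ as $x=\theta+\eta$, where $\eta\sim N(0,I_n)$, and let $X_-$ contain the other columns. Put
$$\widetilde M=M-MX_-(X_-^TMX_-)^{-1}X_-^TM,\qquad R=\widetilde M-I,$$
with $\widetilde M=M$ if $D=1$. The matrix $\widetilde M$ is independent of $x$ and satisfies $0\preceq\widetilde M\preceq M$. It differs from $M$ by a matrix of rank less than $D$.

By partitioned regression, $\widehat\beta_d-\beta_d=\ell^T(\theta+\epsilon)$, where $\ell=\widetilde Mx/(x^T\widetilde Mx)$. Split $\ell$ into its components along $x$ and orthogonal to $x$. This gives
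$$E[(\widehat\beta_d-\beta_d)^2\mid X]=\frac1{|x|^2}+\frac{T_1+T_2}{(x^T\widetilde Mx)^2},$$
where
$$T_1=(x^T\widetilde M\theta)^2,\qquad T_2=|Rx|^2-\frac{(x^TRx)^2}{|x|^2}\ge0.$$
Jensen's inequality gives $E|x|^{-2}\ge1/(n+a)\ge1/n-a/n^2$, and $a=o(k)$. Also $x^T\widetilde Mx\le\Lambda|x|^2$, and $|x|^2/n\to1$ in probability. It therefore suffices to show that $T_1+T_2\ge ck$ with probability at least $1/3$.

*Step 3: if $M$ is not near, the variance is large.* We have
$$\|R\|_F\ge\sqrt k/4-\Lambda\sqrt D\ge\sqrt k/8,\qquad\|R\|\le\Lambda,\qquad|\operatorname{tr}R|\le\Lambda D.$$
Condition on $X_-$ and put $\omega=\|R\|_F^2$. The variable $|R\eta|^2$ has mean $\omega$ and variance at most $2\Lambda^2\omega$, while $|R\theta|^2\le\Lambda^2a=o(\omega)$. Hence $|Rx|^2/\omega\to1$ in probability. Furthermore,
$$E[(x^TRx)^2\mid X_-]=(\operatorname{tr}R+\theta^TR\theta)^2+2\omega+4|R\theta|^2\le Ck\omega=o(n\omega).$$
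Thus $T_2\ge\omega/2\ge k/128$ with probability tending to one.

*Step 4: if $M$ is near, the bias is large.* Since $s>1/2$, we have $Da\le Ck^{3/2}=o(n)$. The mean of $X_-$ has squared norm at most $Da$. Lemma 2, applied to $M/\Lambda$, therefore gives $\|X_-^TMX_-/n-I\|\to0$ in probability. Also $E|X_-^TM\theta|^2\le D\Lambda^2(a^2+a)$. Consequently
$$\theta^T(M-\widetilde M)\theta=O_p(Da^2/n)=o_p(a).$$
By Step 1, $\theta^T\widetilde M\theta\ge a/3$ with probability tending to one. Given $X_-$, the variable $\eta^T\widetilde M\theta$ is symmetric about zero. Hence $T_1\ge a^2/9=c_1^2k/9$ with probability at least $1/2-o(1)$. ∎
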